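# A Classification of Finitary Rule Formats for GP 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confluence analysis for the graph programming language GP 2 overlays left-hand sides of rule schemata and solves the resulting list equations. Hristakiev and Plump obtain finite complete sets of unifiers by allowing at most one list variable per label and forbidding its repetition. We ask for the weakest restriction that can replace theirs. There is none: the maximal choices correspond one-to-one to the rational numbers.

More precisely, we consider labels built from constants, variables and list concatenation. A *format* is a class of left-hand sides that extends the original class and is closed under exchanging atoms, disjoint union, instantiating list variables with lists of atoms, and appending an atom to all labels. All overlays in a format have finite complete sets of unifiers if and only if the format has an *anchor*. This is a rational θ such that all occurrences of a list variable have the same offset from the point at fraction θ of their label. One unification algorithm covers all anchors. The same condition determines when confluence is decidable for terminating, unconditional relabelling rules acting on graphs labelled with expressions. For anchored formats, we also determine when solvability of overlays is polynomial and when it is NP-complete.

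## 1 Introduction

A loop in GP 2 [Plu12] applies rule schemata non-deterministically, so its result need not be unique. Critical pair analysis addresses this by inspecting all overlays of two left-hand sides. Since labels are list expressions, each overlay gives a system of equations modulo the associativity and unit laws (AU). Such a system may have infinitely many independent solutions [Plo72].

Hristakiev and Plump [HP17a] avoid this by requiring left-hand sides to be *simple* (at most one list variable occurrence per label) and *left-linear* (no list variable in two labels). Their unification algorithm underlies the later critical pair constructions for GP 2 [HP17b, Hri18]. The price is that a left-hand side cannot compare two lists of unbounded length.

As an example, consider four left-hand sides, each with two nodes. Here $x$ is a list variable and $k,m,n$ are integer variables.

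| First label | Second label | Anchor |
|---|---|---|
| $x$ | $x{:}n$ | $0$ |
| $x$ | $n{:}x$ | $1$ |
| $x$ | $m{:}x{:}n$ | $1/2$ |
| $x{:}n$ | $k{:}m{:}x$ | $2$ |

Overlaying the first two, with $n=1$, gives $\langle x=y,\ x{:}1=1{:}y\rangle$. The solutions are $x=y=1{:}\cdots{:}1$, and none is an instance of another. Yet each row is harmless on its own, however many copies of it occur in a program. In the first row, the two occurrences of $x$ line up when the labels are aligned at their left ends. In the second they line up at the right ends, in the third at the midpoints, and in the fourth at a point outside the labels. We show that infinite solution sets of this kind arise only when no such alignment is common to all left-hand sides.

We formalise restrictions on left-hand sides as *formats* (Definition 2). For labels built from constants, variables and list concatenation, we prove the following.

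- All overlays in a format have finite complete sets of unifiers if and only if the format has an anchor. There is exactly one maximal such format for each rational number (Theorem 3).
- In an anchored format, solvability of overlays is NP-complete, unless the format is that of [HP17a] up to merging adjacent list variables. In that case it is polynomial (Theorem 4).
- Confluence of terminating, unconditional relabelling schemata, on graphs labelled with expressions, is decidable for a format if and only if the format has an anchor. The same holds on host graphs if all variables are list variables (Theorem 5).

By the last result, no richer representation of unifiers can extend this confluence test to an unanchored format.

The anchors 0 and 1 have precursors. The *prefix-stable* words of modal theorem proving, in which all occurrences of a variable have the same prefix, are known to have finitary unification [Ohl88, AE92, OK96]. They have anchor 0. Equations with sequence variables only in last position [Kut07] have anchor 1, and equations without repeated list variables have every anchor.

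The *chain-free* constraints of [AAD+19] are incomparable with anchored systems. The equation $x{:}y=z{:}z$ is chain-free and has no anchor. On the other hand, any left-hand side that shares a list variable between labels creates a chain when overlaid with its own copy. We are not aware of earlier work on the other anchors, or of a classification of the maximal finitary formats.

## 2 Rule Schemata and Formats

We use the types $\mathtt{int},\mathtt{string}\le\mathtt{atom}\le\mathtt{list}$. An *atom* is an integer constant, a string constant, or a variable whose type is not $\mathtt{list}$. A *symbol* is an atom or a list variable.

Working modulo AU, we regard an *expression* $s$ as a word of symbols and write $|s|$ for its length. Concatenation is written with a colon or by juxtaposition, and $1^N$ is the list of $N$ ones. An expression of length one has the type of its symbol, and all others have type $\mathtt{list}$. We do not consider arithmetic, string concatenation, marks or rule conditions.

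A *pattern* is a finite family of expressions, called its *labels*. The pattern of a rule schema consists of the node and edge labels of its left-hand side. A pattern is *linear* if no list variable occurs twice in it, and *simple* if each label has at most one list variable occurrence.

**Definition 1 (Overlay).** An *overlay* of two variable-disjoint patterns is a system of equations $s=t$, where $s$ is a label of the first pattern, $t$ is a label of the second, and each member of either family is used at most once.

Every gluing of two left-hand sides induces an overlay. Conversely, every overlay arises from a gluing of two graphs without edges.

**Definition 2 (Format).** A *format* is a class of patterns that contains all linear simple patterns and is closed under:

- **(F1)** reordering labels, renaming list variables injectively, and replacing an occurrence of an atom by any atom;
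- **(F2)** forming the union of two variable-disjoint patterns;
- **(F3)** replacing all occurrences of a list variable by a word of atoms;
- **(F4)** appending an atom to every label.

The linear simple patterns, which are those admitted in [HP17a], form the smallest format.

For each list variable $x$, let $\ell_x$ be an indeterminate. The *formal length* $\|s\|$ of an expression is the linear polynomial obtained by adding $1$ for each atom occurrence and $\ell_x$ for each occurrence of $x$.

**Definition 3 (Anchor).** A number $\theta\in\mathbb Q$ is an *anchor* of a pattern if
$$\|u\|-\theta\|s\|=\|u'\|-\theta\|t\|$$
whenever $s=uxv$ and $t=u'xv'$ are labels, possibly the same, and $x$ is a list variable. An anchor of a system of equations is an anchor of the family of all its sides. An anchor of a format is a common anchor of its patterns. We write $\mathcal A_\theta$ for the class of all patterns with anchor $\theta$.

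Comparing coefficients gives linear equations in $\theta$, so the common anchors of a finite rule set can be found in polynomial time. A label that repeats a list variable admits no anchor. Every overlay of two patterns in $\mathcal A_\theta$ has anchor $\theta$.

**Lemma 1.** *Each $\mathcal A_\theta$ is a format, and $\mathcal A_\theta\not\subseteq\mathcal A_{\theta'}$ for $\theta\ne\theta'$.*

*Proof.* Linear patterns satisfy Definition 3 trivially, and (F1) and (F2) create no new conditions. Operation (F3) substitutes a number for an indeterminate, and (F4) subtracts $\theta$ from both sides of each condition.

Let $\theta=p/q$ with $q>0$, and put $r=|p|+q$. The pattern $(1^r\,x\,1^r,\ 1^{r+p}\,x\,1^{r+q-p})$ has $\theta$ as its only anchor. ∎

## 3 Unification

We first treat equations between single symbols. Subsection 3.2 reduces arbitrary systems to that case. We then show that the reduction is sound, and that it is complete for anchored systems.

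### 3.1 Preliminaries

A *substitution* maps each variable to an expression of the same or a smaller type. In particular, it maps atoms to atoms. We write $s\sigma$ for application and $\sigma\lambda$ for "first $\sigma$, then $\lambda$". A *unifier* of a system $P$ is a substitution $\sigma$ with $s\sigma=t\sigma$ for all equations $s=t$ in $P$.

**Definition 4 (Complete set, finitary format).** Let $X$ be a finite set containing the variables of $P$. A set $U$ of unifiers of $P$ is *complete on $X$* if every unifier of $P$ agrees on $X$ with some $\sigma\lambda$, where $\sigma\in U$. We omit $X$ if it is the set of variables of $P$. A format is *finitary* if every overlay of two of its patterns has a finite complete set of unifiers.

A system is *flat* if each side is a single symbol. Its equations generate an equivalence relation on its symbols. A *representative* of a class is a member $e$ such that every other member is a variable whose type is at least that of $e$.

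The procedure $\mathsf{Solve}$ fails if some class has no representative. Otherwise it chooses one for each class and returns the substitution $\mu$ that maps each variable to its representative. This takes polynomial time, and $\mu$ is a unifier.

**Lemma 2.** *If $\lambda$ unifies a flat system, then $\mathsf{Solve}$ succeeds and $\mu\lambda=\lambda$.*

*Proof.* All members of a class have the same image $w$ under $\lambda$. Their types lie above the type of $w$ and therefore form a chain. If the class contains a constant, that constant equals $w$ and is a representative. Otherwise, any member of least type is one. As $\lambda$ is constant on classes, $\mu\lambda=\lambda$. ∎

### 3.2 Unification Algorithm

Let $P$ be a system with $n$ symbol occurrences. We discard equations whose sides are both empty.

**Definition 5 (Layout).** A *layout* of $P$ assigns integers $0\le i_0\le\dots\le i_r<n$ to each side $e_1\cdots e_r$ such that:

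- **(L1)** the two sides of an equation have the same first number and the same last number;
- **(L2)** $i_j=i_{j-1}+1$ if $e_j$ is an atom;
- **(L3)** all occurrences $e_j$ of a given list variable, throughout $P$, have the same pair $(i_{j-1},i_j)$.

Given a layout $\Lambda$, let $\tau_\Lambda$ map each list variable $x$ with pair $(i,j)$ to $x_{i+1}\cdots x_j$. Here the $x_k$ are fresh list variables outside $X$.

For a side $s$ with numbers $i_0,\dots,i_r$, the word $s\tau_\Lambda$ has exactly one symbol for each *column* $k$ with $i_0<k\le i_r$. By (L1), both sides of an equation have the same columns. Let $P_\Lambda$ be the flat system that equates, for each equation and each of its columns, the two symbols in that column.

```
Unify(P):  U := ∅
           foreach layout Λ of P
              if Solve(P_Λ) returns μ
                 U := U ∪ { τ_Λ μ }
           return U
```

**Example 1.** Let $P=\langle a{:}x=y{:}b,\ c{:}x=y{:}d\rangle$, where $a,b,c,d$ have type $\mathtt{atom}$. Assign $(0,1,3)$ to both left sides and $(0,2,3)$ to both right sides. Then $x\mapsto x_2{:}x_3$ and $y\mapsto y_1{:}y_2$, and the flat system is
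$$a=y_1=c,\qquad x_2=y_2,\qquad b=x_3=d.$$
This yields the unifier $\{x\mapsto x_2{:}b,\ y\mapsto a{:}x_2,\ c\mapsto a,\ d\mapsto b\}$. The layout with $(0,1,1)$ on the left and $(0,0,1)$ on the right yields $\{x,y\mapsto\mathtt{empty},\ b\mapsto a,\ d\mapsto c\}$.

Guessing the order of variable boundaries is a classical step, found in Makanin's algorithm [Mak77]. In general it must be followed by further transformations, because different occurrences of a variable occupy different columns. An anchor makes these transformations unnecessary.

### 3.3 Termination and Soundness

**Theorem 1 (Termination and soundness).** *$\mathsf{Unify}(P)$ terminates and returns at most $n^n$ substitutions. Each is a unifier of $P$ and maps every variable of $P$ to at most $n$ symbols.*

*Proof.* By (L1), an equation with $r$ symbol occurrences has at most $r$ independently chosen numbers. Hence there are at most $n^n$ layouts. If $\mu$ unifies $P_\Lambda$, then $s\tau_\Lambda\mu$ and $t\tau_\Lambda\mu$ agree in every column, for each equation $s=t$. The size bound holds because $\mu$ maps symbols to symbols. ∎

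### 3.4 Completeness

**Theorem 2 (Completeness).** *If $P$ has an anchor, then $\mathsf{Unify}(P)$ is complete on $X$.*

*Proof.* Let $\theta$ be an anchor and $\delta$ a unifier. A *cut* of a side $s$ is a factorisation $s=uv$. Define its *height* as the integer
$$|u\delta|-\lfloor\theta\,|s\delta|\rfloor=\big\lceil\,|u\delta|-\theta\,|s\delta|\,\big\rceil.$$
Heights are non-decreasing along each side and have three further properties.

1. The two sides of an equation have the same first height and the same last height, since their images have equal length.
2. The heights before and after an atom are consecutive integers.
3. The height before an occurrence of a list variable $x$ depends only on $x$. To see this, evaluate Definition 3 at $\ell_y=|y\delta|$ for all $y$ and take ceilings. The height after the occurrence is larger by $|x\delta|$.

Let $h_0<\dots<h_m$ be all the heights. The count in the proof of Theorem 1 gives $m<n$. Assign the number $i$ to each cut of height $h_i$. By properties 1–3, this is a layout $\Lambda$.

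Let $\lambda$ agree with $\delta$ on $X$. If $x$ has the pair $(i,j)$, then $|x\delta|=h_j-h_i$. Split $x\delta$ into consecutive pieces of lengths $h_k-h_{k-1}$, for $i<k\le j$, and let $\lambda$ map each $x_k$ to its piece. Then $\tau_\Lambda\lambda$ agrees with $\delta$ on $X$.

On every side, $\lambda$ maps the symbol in column $k$ to a word of length $h_k-h_{k-1}$. For an equation $s=t$, the columns thus give two factorisations of the word $s\delta=t\delta$ with the same sequence of lengths. These factorisations coincide, so $\lambda$ unifies $P_\Lambda$.

By Lemma 2, $\mathsf{Solve}(P_\Lambda)$ returns some $\mu$ with $\mu\lambda=\lambda$. Hence $(\tau_\Lambda\mu)\lambda$ agrees with $\delta$ on $X$. ∎

The algorithm does not need to know the anchor. Its output need not be minimal, but the bound $2^{O(n\log n)}$ cannot be improved.

**Example 2.** The system $\langle w=x_i{:}i{:}y_i\mid 1\le i\le k\rangle$, with list variables $w,x_i,y_i$, has $4k$ symbol occurrences and is an overlay in every $\mathcal A_\theta$. Each permutation of $1,\dots,k$ is the value of $w$ under some unifier. For any unifier $\sigma$, the word $w\sigma$ contains all the constants $1,\dots,k$, so at most one permutation is an instance of it. A complete set therefore has at least $k!$ members.

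## 4 Proving Necessity: Unary Overlays

We now show that every format without an anchor can imitate the equation $x{:}1=1{:}x$.

**Lemma 3 (Unary Overlay Lemma).** *Let $\Gamma$ be a format without an anchor. Then there are two patterns in $\Gamma$ containing no atom other than $1$, an overlay $P$ of them, and a side $s$ of $P$ from the first pattern, such that*
$$\{s\delta\mid\delta\text{ unifies }P\}$$
*is an infinite subset of $\{1^N\mid N\ge0\}$.*

*Proof.* Call a symbol *foreign* if it is not the constant $1$.

**Case 1.** *Some label of a pattern in $\Gamma$ contains a list variable $x$ exactly $k\ge2$ times.*

Using (F3) and (F1), erase the other list variables and replace all atoms by $1$. The label becomes
$$s=1^{e_0}\,x\,1^{e_1}\cdots x\,1^{e_k}.$$
Take a copy of the pattern with $y$ in place of $x$, and let $s'$ be the copy of $s$. Apply (F4) to this pattern $k$ times, and let $P$ be the overlay $\langle s=s'1^k\rangle$. For every $N$, the substitution $\{x\mapsto1^{N+1},\ y\mapsto1^N\}$ is a unifier.

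Every unifier $\delta$ satisfies $|x\delta|=|y\delta|+1$. Counting foreign symbols on both sides shows that $x\delta$ and $y\delta$ contain the same number $r$ of them. Suppose that $r>0$. The distance from the first foreign symbol to the $(r+1)$-th is then $|x\delta|+e_1$ on the left and $|y\delta|+e_1$ on the right. This is a contradiction.

**Case 2.** *No label of a pattern in $\Gamma$ repeats a list variable.*

Call $(p,q)\in\mathbb Z^2$ a *step* if some pattern in $\Gamma$, containing no atom other than $1$, has two labels
$$s=1^a\,x\,1^b,\qquad t=1^{a'}x\,1^{b'}$$
with $p=a'-a$ and $q=|t|-|s|$. Exchanging $s$ and $t$ shows that steps are closed under negation.

Suppose that some $\theta$ satisfies $p=\theta q$ for all steps. Consider two labels $s=uxv$ and $t=u'xv'$ of a pattern in $\Gamma$. The polynomial
$$(\|u'\|-\|u\|)-\theta(\|t\|-\|s\|)$$
does not involve $\ell_x$, because $x$ occurs once in each label. By (F3) and (F1), its value at any natural numbers is $p-\theta q$ for some step $(p,q)$. So the polynomial is zero. This makes $\theta$ an anchor of $\Gamma$, contrary to assumption.

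Consequently, one of the following holds.

- There is a step $(p,0)$ with $p\ne0$. We take this step alone.
- There are steps $(p,q)$ and $(p',q')$ with $q,q'>0$ and $pq'\ne p'q$. We take $q'$ copies of $(p,q)$ and $q$ copies of $(-p',-q')$.

Listing the chosen steps twice gives steps $(p_1,q_1),\dots,(p_m,q_m)$ such that
$$m\text{ is even},\qquad \sum_i q_i=0,\qquad \sum_i p_i\ne0.$$

Choose variable-disjoint patterns $\pi_1,\dots,\pi_m$ witnessing these steps, with labels $s_i,t_i$ and variables $x_i$. By (F2), the union of the odd-numbered patterns is in $\Gamma$, and so is the union of the even-numbered ones. Since $m$ is even,
$$P=\langle t_1=s_2,\ t_2=s_3,\ \dots,\ t_m=s_1\rangle$$
is an overlay of these two unions. We show that $s=s_1$ has the required property.

For large $N$, map each $x_i$ to the word of ones that gives $s_i$ the length $N+q_1+\dots+q_{i-1}$. This is a unifier because $\sum q_i=0$, and it maps $s_1$ to $1^N$.

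Now suppose that $\delta$ is a unifier and that the first foreign symbol of $s_i\delta$ is at position $j$. It lies within $x_i\delta$. So the first foreign symbol of $t_i\delta=s_{i+1}\delta$ is at position $j+p_i$, where $s_{m+1}=s_1$. Going once around the cycle gives $j=j+\sum p_i$, which is false. Hence $s_1\delta$ has no foreign symbol. ∎

**Theorem 3 (Classification).** *A format is finitary if and only if it has an anchor. The maximal finitary formats are exactly the pairwise distinct formats $\mathcal A_\theta$, for $\theta\in\mathbb Q$.*

*Proof.* Anchored formats are finitary by Theorems 1 and 2.

For an unanchored format, take $P$ and $s$ from Lemma 3. Every unifier maps $s$ to a variable-free word, and all its instances map $s$ to the same word. A complete set needs a member for each of infinitely many such words.

Thus every finitary format is contained in some $\mathcal A_\theta$, and Lemma 1 gives the second statement. ∎

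**Remark 1.** For simple patterns, Case 1 cannot occur and Case 2 does not need (F3). So for classes of simple patterns, Lemma 3 and the first statement of Theorem 3 hold under (F1) and (F2) alone.

For general patterns, (F4) cannot be dropped. Extend the linear simple patterns by labels $xx$, where $x$ occurs in no other label. This class satisfies (F1)–(F3) and has no anchor. Its overlays contain three new kinds of equation, where $u,v,w$ are words of atoms:

- $xx=yy$ is equivalent to $x=y$;
- $xx=w$ forces $x$ to consist of $|w|/2$ atoms;
- $xx=uyv$ forces either that $x$ consists of fewer than $|uv|$ atoms, or that $x=uzv$ and $y=zvuz$ for some list $z$.

Each overlay therefore splits into finitely many linear systems, and so has a finite complete set of unifiers.

## 5 Solvability and Confluence

### 5.1 Solvability of Overlays

Call a format *plain* if its patterns are linear and the list variables in each label are adjacent. Merging adjacent list variables turns such patterns into linear simple ones. The next theorem shows that the restriction of [HP17a] marks the limit of tractability among finitary formats, unless P = NP.

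**Theorem 4 (Complexity).** *Let $\Gamma$ be an anchored format. Deciding whether an overlay of two patterns in $\Gamma$ has a unifier is in P if $\Gamma$ is plain, and NP-complete otherwise.*

*Proof.* For membership in NP, guess a layout and run $\mathsf{Solve}$. This is correct by Theorems 1 and 2.

Let $\Gamma$ be plain, and merge adjacent list variables. Each list variable occurs once, so the equations are independent once the atoms have been given values. For words of atoms $u,v,u',v',w$:

- $uxv=u'yv'$ is solvable exactly if one of $u,u'$ is a prefix of the other and one of $v,v'$ is a suffix of the other;
- $uxv=w$ is solvable exactly if $|uv|\le|w|$, $u$ is a prefix of $w$, and $v$ is a suffix of $w$.

These conditions, like equations without list variables, amount to length tests and a flat system. Lemma 2 decides them in polynomial time.

Now let $\Gamma$ not be plain. For arbitrary atoms $a,b,c$, we express the condition $a\in\{b,c\}$ by equations of bounded size whose other variables are fresh. All right sides will be linear and simple. Below, $u,v,u',v'$ are words of ones.

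*Case 1: some label has an atom between two list variables.* The variables are distinct because $\Gamma$ is anchored. By (F3) and (F1), we may take the label to be $u\,x\,a\,w\,y\,v$, where $w$ consists of distinct fresh variables of type $\mathtt{atom}$. Let $w'$ be another such word of the same length, and use the equation
$$u\,x\,a\,w\,y\,v=u\,b\,c\,w'\,v.$$
One of $x,y$ must be empty and the other must have length one. The first alternative is solvable exactly if $a=b$, and the second exactly if $a=c$.

*Case 2: some list variable $x$ occurs in two labels.* By (F3), (F4) and (F1), we may take the labels to be $u\,x\,b\,v$ and $u'x\,c\,v'$. With fresh list variables $z,z'$, use the equations
$$u\,x\,b\,v=u\,a\,z,\qquad u'x\,c\,v'=u'c\,z'.$$
There is a solution with $x$ empty exactly if $a=b$, and one with $x$ non-empty exactly if $a=c$.

We reduce from 3-SAT. Represent each literal by a variable of type $\mathtt{atom}$. For complementary literals $p,\bar p$, require $0\in\{p,\bar p\}$ and $1\in\{p,\bar p\}$. For a clause $l_1\vee l_2\vee l_3$, require $e\in\{l_1,l_2\}$ and $1\in\{e,l_3\}$, with $e$ fresh. The resulting system is solvable exactly if the formula is satisfiable.

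Finally, for each variable $e$ that occurs in both a left side and a right side, rename it to $e'$ in the right sides and add the equation $e=e'$. Only atoms are affected. By (F1) and (F2), the result is an overlay in $\Gamma$. ∎

### 5.2 Confluence of Relabelling

For general graph transformation rules, confluence of terminating systems is undecidable even with constant labels [Plu05]. To isolate the effect of labels, we consider rules that preserve the graph structure.

A *relabelling schema* $\langle L,R\rangle$ consists of two labellings of one finite graph with expressions, where every variable of $R$ occurs in $L$. It applies to a graph $G$ labelled with expressions if there are a substitution $\alpha$ and an injective, label-preserving morphism $L\alpha\to G$. The labels of the image are then replaced by those of $R\alpha$.

A set of schemata is *terminating* if it has no infinite derivation. It is *confluent* if any two derivations from the same graph can be extended to end in the same graph. Nodes and edges keep their identities, so we require equality rather than isomorphism. The set is *host-confluent* if this holds for all *host graphs*, that is, graphs with variable-free labels.

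**Theorem 5 (Confluence).** *Let $\Gamma$ be a format, and consider finite terminating sets of relabelling schemata whose left-hand patterns are in $\Gamma$.*

1. *If $\Gamma$ has an anchor, then confluence is decidable. Host-confluence is decidable for the sets in which all variables are list variables.*
2. *If $\Gamma$ has no anchor, then both properties are undecidable, even for sets in which all variables are list variables.*

*Proof of 1.* We use the standard critical pair argument. Take two schemata, possibly copies of the same one, rename them apart, and let $X$ be the set of their variables. There are finitely many ways to glue their left-hand graphs. For each gluing, and each $\sigma$ that $\mathsf{Unify}$ returns for its overlay, label the glued graph according to $\sigma$ and apply both schemata. This gives finitely many *critical pairs*.

By Theorem 2, every pair of steps from a common graph arises from a critical pair by applying a substitution and adding nodes and edges. Both operations preserve derivations. By Newman's Lemma [New42], the set is therefore confluent if and only if all critical pairs are joinable.

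Joinability is decidable. In any match, each variable is mapped to a factor of a label, so the successors of a graph form a finite, computable set. By termination and König's Lemma, so do all graphs derivable from it.

Now suppose that the schemata contain only list variables. Replace the variables of a graph by distinct constants that occur neither in the graph nor in the schemata. This gives a host graph with the same derivations, up to the replacement. Hence confluence and host-confluence coincide. ∎

*Proof of 2.* We reduce from the halting problem on the blank tape. Let $M$ be a Turing machine with tape cells $1,2,\dots$ that never writes the blank $\square$ and never moves off the tape.

The usual tableau encoding gives a finite alphabet $\Delta$ containing $\square$, an end marker $\triangleright$ and a halting symbol $h$, together with a function $f\colon\Delta^3\to\Delta$. They define an array, for $t\ge0$ and $i\ge1$:
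$$T(t,0)=\triangleright,\qquad T(0,i)=\square,\qquad T(t{+}1,i)=f\big(T(t,i{-}1),T(t,i),T(t,i{+}1)\big).$$
The value $f(\triangleright,\square,\square)$ introduces the head in its initial state. The array contains $h$ if and only if $M$ halts.

*The machine rules.* For $a,b\in\Delta$ and $e\in\{0,1\}$, choose distinct constants $a_e$, $[e]$, $[e,a,b]$, $\#$, $\mathtt{run}$ and $\mathtt{done}$. Let $\square_0$ be the integer $1$, and let all the others be strings. Take the following one-node schemata, where $x$ is a list variable and $a,b,c$ range over $\Delta\setminus\{h\}$:
$$
\begin{array}{llcl}
(\mathrm M1)&\mathtt{run}:[e]:b_e:x&\Rightarrow&\mathtt{run}:[e,\triangleright,b]:x\\
(\mathrm M2)&\mathtt{run}:[e,a,b]:c_e:x&\Rightarrow&\mathtt{run}:[e,b,c]:x:f(a,b,c)_{1-e}\\
(\mathrm M3)&\mathtt{run}:[e,a,b]:\#:x&\Rightarrow&\mathtt{run}:[1-e]:x:\#\\
(\mathrm M4)&\mathtt{run}:[e]:\#:x&\Rightarrow&\mathtt{done}
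\end{array}
$$

At most one of these applies to any label. They also terminate on every label. None increases the length, and (M1) and (M4) decrease it. Consecutive (M2) steps decrease the number of symbols with index $e$, and (M3) can only be followed by (M1) or (M4).

Consider a label $\mathtt{run}{:}[e]{:}w{:}\#$, where $w$ is $T(t,1)\cdots T(t,r)$ written with index $e$, and $r\ge1$. If this row contains $h$, the derivation gets stuck. Otherwise it reaches the label of the same form for $T(t{+}1,1)\cdots T(t{+}1,r{-}1)$ and index $1-e$. Therefore:

$(*)$ The label $\mathtt{run}{:}[0]{:}1^N{:}\#$ rewrites to $\mathtt{done}$ by (M1)–(M4) if and only if $T(t,i)\ne h$ whenever $t+i\le N$.

*The control rules.* Index the two patterns of Lemma 3 as $(s_i)_{i\in I}$ and $(t_j)_{j\in J}$, with $I,J\subseteq\mathbb N$. Do this so that the overlay is $\langle s_i=t_i\mid i\in I\cap J\rangle$ and the distinguished side is $s_0$. An *$i$-port* of a node is an edge from it to another node labelled with the integer $i$.

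Add the following schemata, each of which changes only the label of one central node.

- **Start.** A node labelled $\mathtt{run}$, with an $i$-port labelled $s_i$ for each $i\in I$, is relabelled to $\mathtt{run}{:}[0]{:}s_0{:}\#$.
- **Stop.** A node labelled $\mathtt{run}$, with a $j$-port labelled $t_j$ for each $j\in J$, is relabelled to $\mathtt{done}$.
- **Duplicate.** For each $i\in I$, a node labelled $\mathtt{run}{:}x$, with two $i$-ports labelled $y$ and $z$, is relabelled to $\mathtt{done}$. There is one schema for equal targets and one for distinct targets.

All left-hand patterns are in $\Gamma$ by (F2), and all variables are list variables.

Only node labels beginning with $\mathtt{run}$ ever change, and they never become integers. Hence ports and their labels are fixed, and different nodes are rewritten independently. No schema produces the one-symbol label $\mathtt{run}$, so Start applies at most once per node. The whole set is therefore terminating.

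*Suppose that $M$ does not halt.* It suffices to prove confluence at each node. If a node has two $i$-ports for some $i\in I$, then each of its reducible labels rewrites to $\mathtt{done}$ in one step. So does every label derived from one, other than $\mathtt{done}$ itself.

At any other node, Start has at most one result, and the only possible branching is between Start and Stop. If both apply, they use the same $i$-ports for all $i\in I\cap J$. Their substitutions then form a unifier of the overlay. By Lemma 3, Start produces $\mathtt{run}{:}[0]{:}1^N{:}\#$ for some $N$, which rewrites to $\mathtt{done}$ by $(*)$. The set is thus confluent, and hence host-confluent.

*Suppose that $M$ halts.* By Lemma 3 and $(*)$, some unifier $\delta$ has $s_0\delta=1^N$, where the machine rules get stuck on $\mathtt{run}{:}[0]{:}1^N{:}\#$ before reaching $\mathtt{done}$. After further instantiation, we may assume that $\delta$ makes both patterns variable-free.

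Build a host graph with one node labelled $\mathtt{run}$ and one port for each index in $I\cup J$, labelled $s_i\delta$ or $t_j\delta$ as appropriate. Start and Stop both apply, Duplicate never applies, and the two derivations end in different normal forms. So the set is not host-confluent, and hence not confluent. ∎

## 6 Conclusion

Left-linearity can be replaced by the requirement that the left-hand sides of a rule set have a common anchor. This can be checked in polynomial time, and it guarantees finite complete sets of unifiers for all overlays. Among formats, no other condition goes further, either for finitary unification or for deciding confluence of terminating relabelling schemata.

The classification concerns formats. An individual pair of rule schemata may have finite complete sets of unifiers without a common anchor, for example because of clashing constants. Future work includes restrictions that distinguish node labels from edge labels, labels with string concatenation, and an implementation of $\mathsf{Unify}$ that avoids redundant layouts.
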